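# A SHORT PROOF OF THE SURE SCREENING PROPERTY FOR SPARSE HIGH-DIMENSIONAL NONLINEAR REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariates in a high-dimensional nonlinear additive model can be screened by fitting them one at a time. Wu, Xue, Wu, and Wu (2014) showed that the marginal least squares estimates converge uniformly, and that screening by coefficients or by residual sums of squares keeps every important covariate with high probability. We give a short, self-contained proof. Screening by residual sums of squares reduces to a tail bound for one sample mean per covariate. Uniform convergence follows from the same exponential moment bound and one application of Jensen's inequality on the parameter set. No truncation, symmetrization, contraction, covering, or chaining is needed. The proof uses fewer conditions and allows $\log p_n=o(n^{1-2\kappa})$ for unbounded responses, where $n^{-\kappa}$ is the order of the weakest signal.

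*Key words and phrases:* Exponential bounds, Jensen's inequality, marginal least squares, nonlinear regressions, sure screening.

## 1. Introduction

When covariates far outnumber observations, it is common to discard most of them before fitting a joint model. Such a reduction has the sure screening property if it keeps all important covariates with probability tending to one. This property has been established for linear models (Fan and Lv (2008)), generalized linear models (Fan and Song (2010)), nonparametric additive models (Fan, Feng, and Song (2011)), and a broad class of convex losses (Han (2019)).

Wu et al. (2014), henceforth WXWW, treated the model

$$Y=\sum_{j=1}^{p_n}\beta_{0j}f_j(X_j,\alpha_{0j})+\epsilon, \tag{1.1}$$

in which the functions $f_j$ are known, the parameters are unknown, and $\epsilon$ and the $f_j$ are centered. The important covariates form the set $\mathcal M_*=\{j:\beta_{0j}\ne0\}$, of size $\nu_n$. Their main result, given in their Theorems 3 and 5, is the uniform convergence of the marginal fits and the sure screening property. The difficulty is that each marginal model is misspecified and has a nonconvex loss.

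Existing arguments rely on empirical process theory. WXWW start from an exponential bound for the least squares estimator that is modeled on Theorem 1 of Fan and Song (2010). The latter is proved by truncation, localization through convexity, symmetrization, contraction, and Massart's concentration theorem. Han (2019) also derives goodness-of-fit screening from an exponential bound for the estimator. For nonconvex losses, Sieders and Dzhaparidze (1987) obtained large deviation bounds by the method of Ibragimov and Has'minskii. Mei, Bai, and Montanari (2018) controlled the empirical gradient by covering, at the cost of a logarithmic factor. More recently, Zekhnini, Escande, and Iutzeler (2026) used chaining and peeling.

In this paper, we prove the result using only calculus, Fubini's theorem, and the inequalities of Jensen and Markov. There are two observations.

First, a marginal fit is at least as good, on the sample, as the population marginal parameter. Evaluating the loss at that single point proves sure screening by residual sums of squares, with no need to show that the estimator converges. Comparisons with a fixed fit have been used in other screening problems by Klusowski and Tian (2020) and Wang, Chen, and Xi (2023).

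Second, shrinking a $d$-dimensional convex set by a factor $s$ costs only $d\log(1/s)$ in Jensen's inequality, and this cost is integrable over $0<s<1$. Pointwise exponential moments therefore control the supremum of the empirical gradient. Averaging along segments in this way is the classical proof of the Sobolev–Morrey inequality (Gilbarg and Trudinger (2001, Lemma 7.16)). Bounding a random function through an integral goes back to Garsia, Rodemich, and Rumsey (1970), and Yoshida (2011), among others, applied Sobolev inequalities to likelihood fields. Our contribution is to show that these elementary devices suffice here.

Section 2 gives the procedures, conditions, and results, and Section 3 contains a brief discussion. All proofs are in the Appendix.

## 2. Independence Screening for Nonlinear Additive Models

### 2.1. Method

Let $P_n$ denote the average over $n$ i.i.d. observations from (1.1). For $\gamma=(\beta,\alpha)$ in $\Gamma_j=\mathcal B_j\times\mathcal H_j\subset R^{1+d_j}$, write

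$$F_j(\gamma)=\beta f_j(X_j,\alpha),\qquad \ell_j(\gamma)=\{Y-F_j(\gamma)\}^2,\qquad L_j=\mathrm E\ell_j,\qquad L_{j,n}=P_n\ell_j.$$

As in (3.3) of WXWW, $\gamma_j^M=(\beta_j^M,\alpha_j^M)$ is the unconstrained minimizer of $L_j$. The marginal least squares estimator (MLSE) $\hat\gamma_j^M=(\hat\beta_j^M,\hat\alpha_j^M)$ is specified in (B5) below. The resulting drop in the residual sum of squares (RSS), divided by $n$, is

$$R_{j,n}=P_nY^2-L_{j,n}(\hat\gamma_j^M).$$

MLSE screening and RSS screening select, respectively,

$$\hat{\mathcal N}_{\zeta_n}=\{j:|\hat\beta_j^M|\ge\zeta_n\},\qquad \hat{\mathcal M}_{\xi_n}=\{j:R_{j,n}\ge\xi_n\}.$$

### 2.2. Asymptotic properties

We keep the labels of WXWW and list only the parts of their conditions that we use. Fix $0<\kappa<1/2$. As usual, the constants do not depend on $j$ or $n$, and the dimensions $d_j$ are bounded.

**(A1)** Each $\Gamma_j$ is compact and convex, with the true parameter in its interior. The diameters of $\mathcal B_j$ and $\mathcal H_j$ are at most $A_1$ and $A_2$.

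**(A3)** For $\|X\|_\infty\le K_n$, with $K_n$ sufficiently large, $F=\sum_jF_j(\gamma_j)$ is twice continuously differentiable on $\prod_j\Gamma_j$. The function, its gradient, and its Hessian are bounded by $k_1$, $k_2$, and $k_3$.

**(A4)** The $X_j$ are supported on a common bounded interval. Thus (A3) applies with probability one.

**(B1)** $0<k_5\le \mathrm Ef_j^2(X_j,\alpha)\le k_4$ for $\alpha\in\mathcal H_j$.

**(B4)** $\mathrm Ee^{t\epsilon}\le s_1\exp(m_1|t|^a)$ for all real $t$, where $a>1$.

**(B5)** The MLSE is a stationary point of $L_{j,n}$, and $L_{j,n}$ is convex on a set $\mathcal A_j=\{\gamma\in\Gamma_j:\|\gamma-\hat\gamma_j^M\|\le\delta\}$ that contains both $\hat\gamma_j^M$ and $\gamma_j^M$.

**(B6)** $L_j(\gamma)-L_j(\gamma_j^M)\ge V_2\|\gamma-\gamma_j^M\|^2$ on $\mathcal A_j$, for some $V_2>0$.

**(S)** $|\beta_j^M|\ge c_2n^{-\kappa}$ for all $j\in\mathcal M_*$, for some $c_2>0$.

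Condition (B6) corresponds to Condition C′ of Fan and Song (2010). The term $L_j(\gamma_j^M)$ is missing from the version printed in WXWW, and Remark 3 explains why it must be restored.

Condition (S) is the minimum signal condition. WXWW take $c_2$ from a lemma in their web-appendix, which we have not seen. We give $c_2$ the meaning it has in Theorems 3 and 4 of Fan and Song (2010), on which their statement is patterned. We show in Section S.1 that (S) holds, with $c_2=c_1/k_4$, whenever each $j\in\mathcal M_*$ satisfies

$$|\mathrm{cov}\{Y,f_j(X_j,\alpha)\}|\ge c_1n^{-\kappa}\quad\text{for some }\alpha\in\mathcal H_j. \tag{2.1}$$

This covers the usual covariance condition, whether it is imposed at $\alpha_{0j}$ or at $\alpha_j^M$.

Below, $C$ and $c$ are positive constants that depend only on the constants in the conditions and thresholds.

**Theorem 1.** *Let* (A1), (A3), (A4), (B1), (B4), *and* (B5) *hold. The following are true for every $n$.*

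(i) *Under* (B6), *for each $c_3>0$,*
$$P\Big(\max_{1\le j\le p_n}\|\hat\gamma_j^M-\gamma_j^M\|\ge c_3n^{-\kappa}\Big)\le Cp_n\exp(-cn^{1-2\kappa}).$$

(ii) *Under* (B6) *and* (S), *if $\zeta_n=c_5n^{-\kappa}$ with $c_5\le c_2/2$, then*
$$P(\mathcal M_*\subset\hat{\mathcal N}_{\zeta_n})\ge1-C\nu_n\exp(-cn^{1-2\kappa}).$$

(iii) *Under* (S), *if $\xi_n=c_7n^{-2\kappa}$ with $c_7\le k_5c_2^2/2$, then*
$$P(\mathcal M_*\subset\hat{\mathcal M}_{\xi_n})\ge1-\nu_n\exp(-cn^{1-2\kappa}).$$

**Remark 1.** Theorems 3(i), 3(ii), and 5 of WXWW are these three statements with the factor multiplying $p_n$ or $\nu_n$ replaced by

$$\eta_n=\exp\Big\{-\frac{c_4n^{1-2\kappa}}{(k_n^*)^2}\Big\}+ns_2\exp\{-m_2(K_n^*)^{a/(a-1)}\} \tag{2.2}$$

for some $c_4>0$. Here $K_n^*$ is a truncation level for $Y$, $k_n^*=2(k_1+K_n^*)$, $s_2\ge1$, and $m_2>0$. Since $k_n^*\ge2k_1$, the choice $c_4=2ck_1^2$ gives $\eta_n\ge\exp(-cn^{1-2\kappa}/2)$ for any $K_n^*$, $s_2$, and $m_2$. Their Theorem 5 follows at once. Their Theorem 3, which is an asymptotic statement, follows as soon as $\exp(cn^{1-2\kappa}/2)\ge C$.

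Their conditions (B2), (B3), and (B7) are not needed. For unbounded responses, the admissible dimension grows from $\log p_n=o\{n^{(1-2\kappa)a/(3a-2)}\}$ to $\log p_n=o(n^{1-2\kappa})$.

**Remark 2.** Theorem 1 uses (B5) only through the inequality

$$L_{j,n}(\hat\gamma_j^M)\le L_{j,n}(\gamma_j^M), \tag{2.3}$$

which holds because a stationary point of a convex function minimizes it. It uses (B6) only at $\gamma=\hat\gamma_j^M$. If these two facts hold only on some event, the probability of its complement is added to the failure probabilities. Global minimizers over $\Gamma_j$ always satisfy (2.3), so for them part (iii) needs neither convexity nor curvature.

**Remark 3.** Without the term $L_j(\gamma_j^M)$, (B6) imposes no curvature, since the noise bounds $L_j$ away from zero and $\Gamma_j$ is bounded. Part (i) does need curvature. Take $p_n=1$, $X$ uniform on $[-1,1]$, independent standard normal noise, $\Gamma_1=[-2,2]^2$, and true parameter $(1,0)$. Let $f(x,\alpha)=x+\alpha\psi_n(x)$, where $\psi_n\not\equiv0$ is odd, continuous, bounded by one, and zero outside $[-n^{-2},n^{-2}]$. With probability tending to one, no observation falls in this interval, so $L_{1,n}$ is a convex quadratic in $\beta$ alone, with a minimizer $\hat\beta\in(-2,2)$. Then $(\hat\beta,1)$ satisfies (B5), yet it is at distance at least one from $\gamma_1^M=(1,0)$.

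The same argument bounds the number of selected covariates. Let $\rho$ be the vector with entries $\rho_j=\mathrm{cov}\{Y,f_j(X_j,\alpha_j^M)\}$.

**Theorem 2.** *Let* (A1), (A3), (A4), (B1), (B4), *and* (B5) *hold, and take $\zeta_n=c_5n^{-\kappa}$ and $\xi_n=c_7n^{-2\kappa}$ for any $c_5,c_7>0$. Then*

$$P\big(|\hat{\mathcal N}_{\zeta_n}\cup\hat{\mathcal M}_{\xi_n}|\le Cn^{2\kappa}\|\rho\|^2\big)\ge1-Cp_n\exp(-cn^{1-2\kappa}).$$

**Remark 4.** If $\mathrm E(\epsilon\mid X)=0$, then $\rho=\Sigma_\alpha^T\beta_0$, where $\Sigma_\alpha$ has entries $\mathrm{cov}\{f_i(X_i,\alpha_{0i}),f_j(X_j,\alpha_j^M)\}$. When $\Sigma_\alpha$ is symmetric and nonnegative definite, $\|\rho\|^2\le\lambda_{\max}(\Sigma_\alpha)\beta_0^T\Sigma_\alpha\beta_0$. Condition (B7) of WXWW bounds the quadratic form, so we recover the order $n^{2\kappa}\lambda_{\max}(\Sigma_\alpha)$ in their companion Theorems 4 and 6. We do not claim that order for other $\Sigma_\alpha$, or for the threshold $\zeta_n=c_5n^{-2\kappa}$ printed in their Theorem 4.

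## 3. Discussion

The proof separates screening from estimation. This matters for nonlinear models, because the shape parameter of an irrelevant covariate is not identified. If $X_j$ is independent of $Y$, then $\beta_j^M=0$ and $L_j(0,\alpha)$ is constant in $\alpha$, so (B6) fails. Theorem 1(iii) and Theorem 2 do not use (B6). We have not revisited the results of WXWW on the nonnegative garrote, which concern a fixed number of covariates.

## Appendix: Proofs

### S.1. Preliminaries

Put $r_j(\alpha)=\mathrm E\{Yf_j(X_j,\alpha)\}$ and $v_j(\alpha)=\mathrm Ef_j^2(X_j,\alpha)$. The quadratic $L_j=\mathrm EY^2-2\beta r_j+\beta^2v_j$ has minimum $\mathrm EY^2-r_j^2/v_j$, attained at $\beta=r_j/v_j$. Hence

$$\rho_j=\beta_j^Mv_j(\alpha_j^M),\qquad \frac{r_j(\alpha)^2}{v_j(\alpha)}\le\frac{\rho_j^2}{v_j(\alpha_j^M)}\quad(\alpha\in\mathcal H_j). \tag{S.1}$$

With (B1), this gives $|r_j(\alpha)|\le k_4|\beta_j^M|$, so (2.1) implies (S).

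By (A3), $|Y|\le k_1+|\epsilon|$, and the first and second partial derivatives of $F_j$, which include $f_j$, are bounded. By (S.1) and (A1), $|\beta|\le A_1+k_2\mathrm E|Y|/k_5$ on $\mathcal B_j$. Thus one constant $k\ge1$ bounds $F_j$ and its first and second partial derivatives. All first and second partial derivatives of $\ell_j$ are then bounded in absolute value by

$$W=2k(|Y|+2k).$$

In particular, $L_j$ can be differentiated twice under the expectation.

By (B4), $\mathrm Ee^{W/(2k)}\le M$, where $M=2s_1e^{m_1+k_1+2k}\ge2$. By Jensen's inequality, the constant $B=2k\log_2M\ge1$ satisfies

$$\mathrm Ee^{W/B}\le2. \tag{S.2}$$

Let $d$ bound the dimensions of the sets $\Gamma_j$, and let $D$ bound their $\ell_1$-diameters.

### S.2. An exponential bound for the gradient

The first lemma is the standard Bernstein-type moment bound.

**Lemma S1.** *If $U=U(X,Y)$ satisfies $|U|\le W$, then $\mathrm E\exp\{\lambda(P_nU-\mathrm EU)\}\le\exp(\lambda^2B^2/n)$ for $|\lambda|\le n/B$.*

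*Proof.* For $|t|\le1/B$, the exponential series gives $e^{tU}\le1+tU+t^2B^2(e^{W/B}-1)$. By (S.2),

$$\mathrm Ee^{tU}\le1+t\mathrm EU+t^2B^2\le\exp(t\mathrm EU+t^2B^2).$$

Take $t=\lambda/n$ and use independence. ∎

**Lemma S2.** *Let $\mu$ be the uniform distribution on $\Gamma_j$. Suppose that $G$ is continuously differentiable on $\Gamma_j$, and that a continuous function $h$ bounds $|G|$ and every $|\partial_iG|$ pointwise. Then*

$$\max_{\Gamma_j}|G|\le(1+D)\Big(d+\log\int e^h\,d\mu\Big).$$

*Proof.* Write $J=\int e^hd\mu$ and fix $\gamma\in\Gamma_j$. For $0<s\le1$, the map $u\mapsto\gamma+s(u-\gamma)$ sends the convex set $\Gamma_j$ into itself and has Jacobian at least $s^d$. By Jensen's inequality and a change of variables,

$$\int h\{\gamma+s(u-\gamma)\}\,\mu(du)\le\log\int e^{h\{\gamma+s(u-\gamma)\}}\mu(du)\le\log J+d\log\frac1s.$$

Integrating the derivative of $G$ along the segment from $\gamma$ to $u$ gives

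$$|G(\gamma)|\le h(u)+D\int_0^1h\{\gamma+s(u-\gamma)\}\,ds.$$

Average over $u$. Since $\int_0^1\log(1/s)\,ds=1$, we get $|G(\gamma)|\le\log J+D(\log J+d)$. ∎

Now let $Z_j=L_{j,n}-L_j$ and $\Delta_j=\max_{\gamma\in\Gamma_j}\|\nabla Z_j(\gamma)\|_\infty$.

**Lemma S3.** *With $C_d=2d(d+1)e^d$,*

$$P\{\Delta_j\ge(1+D)x\}\le C_d\exp\Big(-\frac{nx^2}{4B^2}\Big),\qquad 0<x\le2B.$$

*Proof.* Put $\lambda=nx/(2B^2)\le n/B$. Let $h(\gamma)$ be the largest absolute value of the first and second partial derivatives of $Z_j$ at $\gamma$. There are at most $d(d+1)$ of these, and each has the form $P_nU-\mathrm EU$ with $|U|\le W$. Summing the bound of Lemma S1 over them and over both signs gives

$$\mathrm Ee^{\lambda h(\gamma)}\le2d(d+1)e^{\lambda^2B^2/n}\quad\text{for each }\gamma.$$

Apply Lemma S2 to each $\lambda\partial_iZ_j$, with the common bound $\lambda h$. By Fubini's theorem,

$$\mathrm E\exp\Big(\frac{\lambda\Delta_j}{1+D}\Big)\le e^d\int\mathrm Ee^{\lambda h}\,d\mu\le C_de^{\lambda^2B^2/n}.$$

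Markov's inequality completes the proof, since $\lambda^2B^2/n-\lambda x=-nx^2/(4B^2)$. ∎

### S.3. Proof of Theorem 1

(i) By (B6), then (2.3), and then the mean value theorem,

$$V_2\|\hat\gamma_j^M-\gamma_j^M\|^2\le L_j(\hat\gamma_j^M)-L_j(\gamma_j^M)\le Z_j(\gamma_j^M)-Z_j(\hat\gamma_j^M)\le\sqrt d\,\Delta_j\|\hat\gamma_j^M-\gamma_j^M\|.$$

Thus $\|\hat\gamma_j^M-\gamma_j^M\|\le\sqrt d\,\Delta_j/V_2$. Let $b=\min[1,\,V_2c_3/\{\sqrt d(1+D)\}]$. Lemma S3 with $x=bn^{-\kappa}$ yields

$$P(\|\hat\gamma_j^M-\gamma_j^M\|\ge c_3n^{-\kappa})\le C_d\exp\Big(-\frac{b^2n^{1-2\kappa}}{4B^2}\Big). \tag{S.3}$$

Sum over $j\le p_n$.

(ii) If $j\in\mathcal M_*$ is not selected, then (S) gives $|\hat\beta_j^M-\beta_j^M|\ge c_2n^{-\kappa}/2$. Sum (S.3), with $c_3=c_2/2$, over $j\in\mathcal M_*$.

(iii) Fix $j\in\mathcal M_*$. Write $f=f_j(X_j,\alpha_j^M)$ and $U=\mathrm{sgn}(\beta_j^M)\,f\cdot(2Y-\beta_j^Mf)$, so that $|U|\le W$. By (2.3),

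$$R_{j,n}\ge P_n\{Y^2-(Y-\beta_j^Mf)^2\}=|\beta_j^M|\,P_nU.$$

Put $x=k_5c_2n^{-\kappa}/2$. If $P_nU\ge x$, then $R_{j,n}\ge c_2n^{-\kappa}x\ge\xi_n$, and $j$ is selected.

By (S.1), $\mathrm EU=|\beta_j^M|v_j(\alpha_j^M)\ge2x$. Also $2x\le\mathrm EW\le B$ by (S.2), so Lemma S1 applies with $\lambda=-nx/(2B^2)$. Markov's inequality gives

$$P(j\notin\hat{\mathcal M}_{\xi_n})\le P(P_nU-\mathrm EU\le-x)\le\exp\Big(-\frac{k_5^2c_2^2n^{1-2\kappa}}{16B^2}\Big). \tag{S.4}$$

Sum over $j\in\mathcal M_*$. ∎

**Remark 5.** The bound (2.2) also holds if (A3) is imposed only on the individual $F_j$, so that $Y$ may grow with $\nu_n$. In that case $s_2$ and $m_2$ must keep their role as tail constants: $P(|Y|>K)\le2s_2\exp\{-m_2K^{a/(a-1)}\}$ for all $K>0$.

Indeed, (S.3) and (S.4) are valid for any $B\ge1$ satisfying (S.2), even one depending on $n$. If the second term of (2.2) is at least one, there is nothing to prove. Otherwise $P(|Y|>uK_n^*)\le2n^{-u}$ for all $u\ge1$, so (S.2) holds with $B=O(k_n^*)$. The factor $C_d$ is then absorbed by the assumption $n^{1-2\kappa}/(k_n^*)^2\to\infty$ in Theorem 3 of WXWW.

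### S.4. Proof of Theorem 2

Write $\hat f=f_j(X_j,\hat\alpha_j^M)$. Stationarity in $\beta$ gives $P_n(Y\hat f)=\hat\beta_j^MP_n\hat f^2$, and hence

$$R_{j,n}=(\hat\beta_j^M)^2P_n\hat f^2\le k^2(\hat\beta_j^M)^2.$$

The equality is the least squares identity used for splines by Fan, Feng, and Song (2011). It shows that any $j$ selected by either rule has $|\hat\beta_j^M|\ge\tau$, where $\tau=\min(c_5,\sqrt{c_7}/k)\,n^{-\kappa}$.

Stationarity also gives

$$2|\hat\beta_j^Mv_j(\hat\alpha_j^M)-r_j(\hat\alpha_j^M)|=|\partial_\beta L_j(\hat\gamma_j^M)|\le\Delta_j.$$

By (S.1) and (B1), $|r_j|/v_j\le|\rho_j|/k_5$ on $\mathcal H_j$. Therefore $k_5|\hat\beta_j^M|\le|\rho_j|+\Delta_j/2$.

On the event $\max_j\Delta_j<k_5\tau$, every selected $j$ thus has $|\rho_j|\ge k_5\tau/2$, and there are at most $4\|\rho\|^2/(k_5\tau)^2$ such indices. By Lemma S3 with $x=\min\{n^{-\kappa},k_5\tau/(1+D)\}$, this event fails with probability at most $Cp_n\exp(-cn^{1-2\kappa})$. ∎
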